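# A One-Step Proof of the Error Bound for Parameterized Wasserstein Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Wasserstein error bound of Jin, Liu, Wu, Ye and Zhou for the parameterized Wasserstein gradient flow (PWGF). The exact and the parameterized solutions are each compared with one forward Euler step on probability measures, and the triangle inequality gives a differential inequality for their distance. No particle dynamics, optimal transport map or kernel operator is needed. The proof covers distributional solutions and yields a stronger bound, which an example shows to be optimal.

**Key words.** Wasserstein gradient flow; Push-forward map; Forward Euler step; Error analysis.

## 1. Introduction

A Wasserstein gradient flow (WGF) moves a probability density in the direction of steepest descent of an energy. This description goes back to Jordan, Kinderlehrer and Otto [10] for the Fokker–Planck equation and to Otto [14] for the porous medium equation. In high dimension, where grids are impractical, it is natural to approximate the solution by a parameterized map acting on samples.

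Let $\mathcal P$ be the set of Borel probability measures on $\mathbb R^d$ with finite second moment. We identify a density with its measure, and equip $\mathcal P$ with the distance

$$
W(\mu,\nu)=\Big(\inf_{\pi\in\Pi(\mu,\nu)}\iint|x-y|^2\,d\pi(x,y)\Big)^{1/2},
\tag{1.1}
$$

where $\Pi(\mu,\nu)$ is the set of couplings. The WGF of a smooth energy $\mathcal F$ is

$$
\partial_t\rho_t+\nabla\cdot(\rho_t\,v_{\rho_t})=0,
\qquad
v_\mu:=-\nabla\frac{\delta\mathcal F}{\delta\rho}(\mu)\in L^2(\mu;\mathbb R^d).
\tag{1.2}
$$

Jin, Liu, Wu, Ye and Zhou [9] approximate $\rho_t$ by the image $\rho_{\theta(t)}$ of a reference measure under a map $T_{\theta(t)}$, whose parameter solves an ordinary differential equation called PWGF. Their main result [9, Theorem 3.7] bounds $W^2(\rho_{\theta(t)},\rho_t)$ in terms of the initial error and a projection error, under a Lipschitz assumption with constant $C_{\mathcal F}$.

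Our aim is to prove this theorem with fewer ingredients. The proof differs from that of [9] in three respects: (i) the two flows are never coupled along trajectories, so neither a particle representation of $\rho_t$ nor a Monge map is required; (ii) the kernel operator and its projection property are replaced by the expansion of one square; and (iii) we estimate $W$ itself, which lowers the growth rate for $W^2$ from $1+2C_{\mathcal F}$ to the optimal value $2\sqrt{C_{\mathcal F}}$.

## 2. Related work

The analysis in [9] builds on the parametric Fokker–Planck equation of [12] and the parameterized Hamiltonian flow of [15]. It represents both flows by particles, couples them initially by a Monge map, and differentiates their mean square distance. The velocity of the parameterized particles is identified through a kernel operator studied in [15]. For the exact flow, [9, Proposition 3.5] says that the law of a solution of the particle equation solves (1.2). To treat a given solution of (1.2) one also needs the converse, which is left implicit there. Results of that kind can be found in [1, Chapter 8] and [7].

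In a Hilbert space, error bounds in terms of a projection error are classical for the Dirac–Frenkel principle; see Lubich [13] and Zhang, Chen, Vanden-Eijnden and Peherstorfer [16, Proposition 1]. The least-squares observation in Lemma 3.3 and the form of the bound (3.10) come from this theory. Applying it directly to (1.2) again requires a representation of $\rho_t$ by a curve of maps, together with a suitable initial coupling.

For geodesically convex energies, Gonnella, Mula, Pichi and Rozza [8] obtain an a posteriori Wasserstein bound for projected flows. Carrillo, Gwiazda and Skrzeczkowski [5, Theorem 1.2] derive a differential inequality for $W$ from the formula for the derivative of $W^2$ in terms of Kantorovich potentials. Their Theorem 1.6, which accumulates local errors along a Lipschitz solution semigroup, is the closest in spirit to our argument. We use the Euler step in place of the semigroup, because it is explicit and its Lipschitz bound is immediate.

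The tools below are not new. Stability combined with consistency is the classical approach to Euler's method, and Aubin [2] develops it in metric spaces. Explicit Euler schemes for measures are studied in [6]. Regarding a function of measures as a function of square-integrable maps is due to Lions; see [4, Chapter 5]. Our contribution is to combine them into a direct proof of the theorem of [9].

## 3. Analysis of parameterized Wasserstein gradient flow

We first recall what it means for a curve of measures to have a given velocity. We then define PWGF and prove the error bounds.

### 3.1. Background on Wasserstein gradient flow

We say that a $W$-continuous curve $\nu_t$ has *velocity* $b_t$ if $(t,x)\mapsto b_t(x)$ is Borel, $t\mapsto\|b_t\|_{L^2(\nu_t)}$ is integrable on compact intervals, and $\partial_t\nu_t+\nabla\cdot(\nu_tb_t)=0$ in distributions. A *solution* of (1.2) is a curve $\rho_t$ with velocity $v_{\rho_t}$.

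Apart from the triangle inequality, we take one fact from optimal transport: distance is at most length. For a curve $\nu_t$ with velocity $b_t$,

$$
W(\nu_s,\nu_t)\le\int_s^t\|b_r\|_{L^2(\nu_r)}\,dr,\qquad s\le t;
\tag{3.1}
$$

see [3] and [1, Theorem 8.3.1]. In particular, solutions of (1.2) are locally absolutely continuous in $(\mathcal P,W)$.

The next proposition says that such a curve follows its velocity to first order. It is standard (compare [1, Proposition 8.4.6]) and involves neither the energy nor the parameterization. We include a proof for completeness.

**Proposition 3.1.** *If $\nu_t$ has velocity $b_t$, then for almost every $t$,*

$$
W\big(\nu_{t+h},(\mathrm{Id}+hb_t)_\sharp\nu_t\big)=o(h)\qquad\text{as }h\downarrow0.
\tag{3.2}
$$

*Proof.* Choose a countable uniformly dense subset $\mathcal D$ of $C_c^\infty(\mathbb R^d;\mathbb R^d)$. It is dense in every $L^2(\nu_t;\mathbb R^d)$. Almost every $t$ is a Lebesgue point of all the functions $m_\xi(s)=\|b_s-\xi\|_{L^2(\nu_s)}$, $\xi\in\mathcal D$. Fix such a $t$ and a field $\xi\in\mathcal D$.

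For small $h$, the maps $\Psi_s=\mathrm{Id}+(t+h-s)\xi$, $t\le s\le t+h$, are diffeomorphisms. The curve $\Psi_{s\sharp}\nu_s$ joins $(\mathrm{Id}+h\xi)_\sharp\nu_t$ to $\nu_{t+h}$. Testing the equation for $\nu_s$ with functions $\varphi(s,\Psi_s(x))$ shows that this curve has velocity $\big(b_s-\xi+(t+h-s)D\xi\,b_s\big)\circ\Psi_s^{-1}$. By (3.1),

$$
W\big(\nu_{t+h},(\mathrm{Id}+h\xi)_\sharp\nu_t\big)
\le\int_t^{t+h}\Big(m_\xi(s)+h\|D\xi\|_\infty\|b_s\|_{L^2(\nu_s)}\Big)ds
=h\,m_\xi(t)+o(h).
$$

Replacing $\xi$ by $b_t$ changes the left side by at most $h\,m_\xi(t)$. Since $\inf_{\xi\in\mathcal D}m_\xi(t)=0$, the claim follows. ∎

**Remark 3.2.** Suppose, as in the proof in [9], that $\nu_t$ is the law of a process with $\dot X_t=b_t(X_t)$ in mean square. Then (3.2) follows at once from $\|X_{t+h}-X_t-h\dot X_t\|_{L^2}=o(h)$, and (3.1) from Minkowski's inequality. The citation and the proof above serve only to avoid assuming such a representation.

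### 3.2. Push-forward maps and parameterized WGF

Fix an absolutely continuous reference probability measure $\lambda$ on $\mathbb R^d$. Let $H=L^2(\lambda;\mathbb R^d)$ be the space of push-forward maps, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$.

The first coordinate, composed with its own distribution function, is uniform on $[0,1]$ under $\lambda$. Every Borel probability measure on $\mathbb R^{2d}$ is a Borel image of the uniform measure [11, Lemma 3.22]. Thus every coupling has the form $(S,T)_\sharp\lambda$, and (1.1) can be rewritten as

$$
W(\mu,\nu)=\inf\big\{\|S-T\|:\ S_\sharp\lambda=\mu,\ T_\sharp\lambda=\nu\big\}.
\tag{3.3}
$$

We write $V(T)=v_{T_\sharp\lambda}\circ T\in H$ for the velocity in the reference variable.

Let $T_\theta$, $\theta\in\Theta\subset\mathbb R^n$, be a family of maps, not necessarily invertible. Put $\rho_\theta=T_{\theta\sharp}\lambda$ and $F(\theta)=\mathcal F(\rho_\theta)$. We keep the smooth setting of [9] and use it in the following form: the functions $\theta\mapsto T_\theta\in H$ and $F$ are $C^1$, and $F$ may be differentiated through the first variation of $\mathcal F$ and under the integral sign. Holding $\phi=\frac{\delta\mathcal F}{\delta\rho}(\rho_\theta)$ fixed, we obtain

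$$
\partial_{\theta_j}F
=\partial_{\theta_j}\int\phi\,d\rho_\theta
=\partial_{\theta_j}\int\phi\circ T_\theta\,d\lambda
=-\langle V(T_\theta),\partial_{\theta_j}T_\theta\rangle .
\tag{3.4}
$$

The PWGF of [9] is

$$
\dot\theta=-\widehat G(\theta)^\dagger\nabla F(\theta),
\qquad
\widehat G(\theta)_{ij}=\langle\partial_{\theta_i}T_\theta,\partial_{\theta_j}T_\theta\rangle,
\tag{3.5}
$$

where $\dagger$ denotes the Moore–Penrose inverse. A solution need only be locally absolutely continuous and satisfy (3.5) almost everywhere. The projection error of [9, Definition 3.6] is

$$
\delta_0=\sup_{\theta\in\Theta}\,\min_{\eta\in\mathbb R^n}q_\theta(\eta),
\qquad
q_\theta(\eta)=\|\partial_\theta T_\theta\,\eta-V(T_\theta)\|^2 .
\tag{3.6}
$$

We take $\delta_0<\infty$, since otherwise there is nothing to prove.

**Lemma 3.3.** *If $\theta$ solves (3.5) and $u_t=T_{\theta(t)}$, then for almost every $t$,*

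$$
\|\dot u_t-V(u_t)\|^2=\frac{d}{dt}F(\theta(t))+\|V(u_t)\|^2\le\delta_0 .
\tag{3.7}
$$

*Proof.* By (3.4),

$$
q_\theta(\eta)=\eta^\top\widehat G\eta+2\eta\cdot\nabla F+\|V(T_\theta)\|^2 .
$$

Since $q_\theta\ge0$, the vector $\nabla F$ is orthogonal to $\ker\widehat G$, so (3.5) gives $\widehat G\dot\theta=-\nabla F$. Hence $\dot\theta$ minimizes the convex function $q_\theta$, and the minimum is $\dot\theta\cdot\nabla F+\|V(T_\theta)\|^2$. ∎

### 3.3. Error bounds in Wasserstein metric

#### 3.3.1. Error analysis under the Lipschitz assumption

In our notation, the hypothesis of [9] reads as follows.

**Assumption 1.** There is a constant $C_{\mathcal F}>0$ such that, for all push-forward maps $S$ and $T$,

$$
\|V(S)-V(T)\|^2\le C_{\mathcal F}\|S-T\|^2 .
\tag{3.8}
$$

Put $L=\sqrt{C_{\mathcal F}}$. By (3.3) and (3.8), the function $\mu\mapsto\|v_\mu\|_{L^2(\mu)}$ is $L$-Lipschitz, so the integrability required of a solution in Section 3.1 is automatic.

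Define the Euler step on measures by $E_h\mu=(\mathrm{Id}+hv_\mu)_\sharp\mu$. It can be computed from any map that represents $\mu$:

$$
E_h\mu=\big(T+hV(T)\big)_\sharp\lambda\qquad\text{whenever }T_\sharp\lambda=\mu .
\tag{3.9}
$$

This freedom in the choice of $T$ removes the need for a Monge map.

**Theorem 3.4.** *Let Assumption 1 hold, and let $\rho_t$ and $\theta(t)$ solve (1.2) and (3.5) on a common interval starting at $0$. Set $\epsilon=W^2(\rho_{\theta(0)},\rho_0)$. Then, throughout this interval,*

$$
W(\rho_{\theta(t)},\rho_t)\le e^{Lt}\sqrt{\epsilon}+\frac{\sqrt{\delta_0}}{L}\big(e^{Lt}-1\big),
\tag{3.10}
$$

*and the bound of [9, Theorem 3.7] holds:*

$$
W^2(\rho_{\theta(t)},\rho_t)\le e^{(1+2C_{\mathcal F})t}\epsilon+\frac{2\delta_0}{1+2C_{\mathcal F}}\big(e^{(1+2C_{\mathcal F})t}-1\big).
\tag{3.11}
$$

*Proof.* For $h>0$, the map $T\mapsto T+hV(T)$ is $(1+Lh)$-Lipschitz by (3.8). Using (3.9) and taking the infimum in (3.3), we get

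$$
W(E_h\mu,E_h\nu)\le(1+Lh)\,W(\mu,\nu).
\tag{3.12}
$$

Let $w(t)=W(\rho_t,\rho_{\theta(t)})$ and $u_t=T_{\theta(t)}$. The function $w$ is locally absolutely continuous, since $|w(t)-w(s)|\le W(\rho_t,\rho_s)+\|u_t-u_s\|$. For almost every $t$, the triangle inequality and (3.9) give

$$
\begin{aligned}
w(t+h)&\le W(\rho_{t+h},E_h\rho_t)+W(E_h\rho_t,E_h\rho_{\theta(t)})+\|u_t+hV(u_t)-u_{t+h}\|\\
&\le(1+Lh)\,w(t)+h\sqrt{\delta_0}+o(h),
\end{aligned}
$$

where the three terms are bounded by (3.2), (3.12) and (3.7), in that order. Therefore

$$
w'\le Lw+\sqrt{\delta_0}\qquad\text{almost everywhere.}
\tag{3.13}
$$

Multiplying by $e^{-Lt}$ and integrating proves (3.10). Inequality (3.13) also gives

$$
(w^2)'\le w^2+\big(Lw+\sqrt{\delta_0}\big)^2\le(1+2C_{\mathcal F})w^2+2\delta_0,
$$

which integrates in the same way to (3.11). ∎

The proof evaluates $v_\mu$ only at $\mu=\rho_t$ and $\mu=\rho_{\theta(t)}$. In particular, if $\mathcal F$ is defined only on densities, as in [9], it does not matter whether $E_h\mu$ has a density.

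#### 3.3.2. Asymptotic analysis

The second estimate of [9] follows from Lemma 3.3 alone, without Assumption 1.

**Theorem 3.5.** *Suppose that, for some $\rho_*$ and $\zeta>0$, the Polyak–Łojasiewicz inequality*

$$
\|v_\mu\|_{L^2(\mu)}^2\ge\zeta\big(\mathcal F(\mu)-\mathcal F(\rho_*)\big)
$$

*holds for all $\mu=\rho_\theta$. Along any solution of (3.5), the gap $g(t)=\mathcal F(\rho_{\theta(t)})-\mathcal F(\rho_*)$ satisfies*

$$
g(t)\le\frac{\delta_0}{\zeta}\big(1-e^{-\zeta t}\big)+g(0)e^{-\zeta t}.
\tag{3.14}
$$

*Proof.* By (3.7), $g'\le\delta_0-\|V(u_t)\|^2\le\delta_0-\zeta g$ almost everywhere. Multiply by $e^{\zeta t}$ and integrate. ∎

The statement in [9, Theorem 3.8] has $\mathcal F(\rho_{\theta(0)})$ in place of $g(0)$. That version follows from (3.14) when $\mathcal F(\rho_*)\ge0$, as for the relative entropy. This normalization is necessary, as one sees by taking $t=0$.

## 4. An example with equality

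We show that (3.10) cannot be improved. Take $\mathcal F(\mu)=-\frac L2\int|x|^2\,d\mu$. Then $V(T)=LT$, and Assumption 1 holds with $C_{\mathcal F}=L^2$. Let $\lambda$ be a centered Gaussian density with $\int|z|^2\,d\lambda=\sigma^2$, and let $T_\theta(z)=z+\theta$ for $\theta\in\mathbb R^d$. In this case

$$
q_\theta(\eta)=|\eta-L\theta|^2+L^2\sigma^2 .
$$

Thus $\delta_0=L^2\sigma^2$, and PWGF is $\dot\theta=L\theta$. Starting from $\theta(0)=0$ gives $\rho_{\theta(t)}=\lambda$ for all $t$.

For $a\ge1$, the curve $\rho_t=(ae^{Lt}\,\mathrm{Id})_\sharp\lambda$ solves (1.2). In (3.3) we always have $\|S-T\|\ge\|S\|-\|T\|$, with equality for $S=ae^{Lt}\,\mathrm{Id}$ and $T=\mathrm{Id}$. Hence $\sqrt\epsilon=(a-1)\sigma$ and

$$
W(\rho_{\theta(t)},\rho_t)=(ae^{Lt}-1)\sigma
=e^{Lt}\sqrt\epsilon+\frac{\sqrt{\delta_0}}{L}\big(e^{Lt}-1\big).
$$

Equality holds in (3.10) at all times. Every choice of $C_{\mathcal F}>0$, $\delta_0>0$ and $\epsilon\ge0$ arises from suitable $L$, $\sigma$ and $a$.

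## 5. Discussion

We derived the error bound for PWGF from three properties of the Euler step. It expands distances by a factor of at most $1+Lh$, the exact flow follows it up to $o(h)$, and PWGF follows it up to $h\sqrt{\delta_0}+o(h)$. As in [9], the last step is the integration of a scalar inequality. The simplification lies in reaching that inequality without constructing or coupling particle systems.

Equation (3.5) enters the proof of Theorem 3.4 only through the size of the residual. For any locally absolutely continuous parameter curve, (3.13) holds with $q_{\theta(t)}(\dot\theta(t))$ in place of $\delta_0$. This covers, for instance, the piecewise linear interpolation in $\Theta$ of iterates computed with an inexact linear solver.

Two limitations of [9] remain. Assumption 1 excludes diffusive energies such as the entropy, for which Theorem 3.5 and the convexity methods of [5, 8] are better suited. The argument also gives no information on the size of $\delta_0$ for a given network architecture.
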